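# Natural Diffusion Algorithms with Discrepancy Independent of the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *natural* diffusion algorithm for load balancing, each vertex sees only its current number of loads and passes some of them to its neighbors. It has no memory, no clock and no messages. The best published discrepancy for such algorithms on $d$-regular graphs with $N$ vertices is Shiraga's $O(\sqrt{d\log N})$. We show that the dependence on the degree can be removed if the rule is given rough bounds on the instance.

First, a natural algorithm with one parameter $n$ achieves discrepancy at most $9$ with high probability after $n^{O(1)}$ steps, on every connected graph with $3\le N\le n$ vertices and at most $2^n$ loads. Second, given $N$, a bound $K$ on the number of loads and a lower bound $\gamma$ on the spectral gap, a natural algorithm achieves discrepancy $\mathrm{polylog}(KN)$ with high probability after $\mathrm{polylog}(KN)/\gamma$ steps on every regular graph. The exponents in both results are large. Third, on the complete graph with a suitable ordering of the neighbors, a natural algorithm that succeeds with probability $1-2/N$ at every time from $T$ on has discrepancy $\Omega(\log N/\log(T\log N))$. Thus, in the worst case, the polynomial time in the first result and a nearly logarithmic discrepancy in the second are necessary.

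## 1 Introduction

Let $G=(V,E)$ be a connected graph with $N$ vertices, and let $X^{(t)}_v\in\mathbb Z_{\ge0}$ be the number of indivisible loads on $v$ at time $t$. The goal of load balancing is to reduce the discrepancy
$$\mathrm{Disc}(X^{(t)})=\max_{u,v\in V}|X^{(t)}_u-X^{(t)}_v|$$
from an arbitrary initial configuration.

We study the *natural diffusion algorithms* of Shiraga [14]. Such an algorithm assigns to each degree $d$ and each load $x$ a probability distribution on vectors of $d$ nonnegative integers with sum at most $x$. In each synchronous step, every vertex independently draws a vector, sends the $i$-th entry to its $i$-th neighbor, and keeps the rest. The rule is the same at all vertices and in all steps. A vertex observes only its total load, so it does not know what it received or from whom.

### 1.1 Previous works

Let $G$ be $d$-regular, let $\lambda_2$ be the second eigenvalue of its lazy random walk, and suppose there are at most $K$ loads. Divisible loads are balanced by diffusion in $T_{\rm c}=O(\log(KN)/(1-\lambda_2))$ steps.

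**Deterministic algorithms.** Rabani, Sinclair and Wanka [12] showed that rounding this process gives discrepancy $O(d\log N/(1-\lambda_2))$. Berenbrink et al. [3] obtained $O(d)$ after $O(T_{\rm c}+\log^2N/(1-\lambda_2))$ steps. They also proved a lower bound of $\Omega(d)$ for deterministic stateless algorithms.

**Randomized algorithms.** The bounds of [1, 13] for natural algorithms are at least linear in $d$. Shiraga [14] gave a natural algorithm whose discrepancy is at most $18\sqrt{d\log N}$, with probability at least $1-2/N$, at each time $T\ge\log(4KN)/(1-\lambda_2)$. He also obtained $O(\sqrt{d_{\max}\log N})$ on arbitrary graphs.

### 1.2 Related works

**Stronger models.** Sauerwald and Sun [13] obtained $O(\sqrt{d\log N})$ by a diffusion that may create negative loads. Constant discrepancy is known when vertices communicate. Elsässer and Sauerwald [7] use random walks of positive and negative tokens. In the matching model, where neighbors compare their loads, discrepancy $3$ is reached within the spectral bound [2].

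**Computing without state.** Dolev et al. [5] simulate counters and circuits with stateless nodes that read an arbitrary label on each incoming edge. Our vertices read a single number, which obeys a conservation law and is also the quantity to be balanced.

### 1.3 This work

**Motivation.** Shiraga observed that no lower bound was known for randomized natural algorithms. There is a plausible argument for $\Omega(\sqrt d)$. A vertex cannot tell whether the system is balanced, so it must keep sending loads. Independent rounding errors on $d$ incoming edges then add up to about $\sqrt d$.

**Results.** We show that this barrier does not exist, and that the real constraint is a trade-off between discrepancy and time. The guarantees below have the same form as in [14]: they hold with high probability at each sufficiently late time.

| Graphs | Discrepancy | Steps | Parameters of the rule | Ref. |
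|---|---|---|---|---|
| regular | $O(d)$ | $O(T_{\rm c}+\frac{\log^2N}{1-\lambda_2})$ | none | [3] |
| regular | $O(\sqrt{d\log N})$ | $T_{\rm c}$ | none | [14] |
| arbitrary, $N\ge3$ | $9$ | $n^{O(1)}$ | $n\ge\max\{N,\log_2K\}$ | Theorem 1.1 |
| regular | $\mathrm{polylog}(KN)$ | $\mathrm{polylog}(KN)/\gamma$ | $N$, $K$, $\gamma\le1-\lambda_2$ | Theorem 1.2 |
| complete | $\Omega\big(\frac{\log N}{\log(T\log N)}\big)$ | $T$ | any | Theorem 1.3 |

#### 1.3.1 Result on arbitrary graphs

**Definition of Algorithm 1.** Fix an integer $n$, and let $q=n^{-14}$, $r=n^{-22}$ and $p=n^{-51}$. Every load $x$ has exactly one of the following forms, with $e\in\{0,1\}$:

- $x=4\ell+e$, in which case the vertex is *resting*;
- $x=4\ell-2+e$, in which case it is *flagged*.

We call $\ell$ the *level*. A flagged vertex is a *hole* if $\ell=1$ and a *host* if $\ell\ge2$. All neighbors below are chosen uniformly at random.

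1. A resting vertex with $\ell\ge2$ *launches* with probability $p$: it sends $4\ell-2$ loads to one neighbor.
2. A flagged vertex *mutates* with probability $r$: it chooses one or two independent neighbors, each option with probability $1/2$, and sends one load per choice.
3. A host that does not mutate *moves* with probability $1/2$: it sends $4m-2$ loads to one neighbor, where $m=\max\{2,\lceil\ell/2\rceil\}$.
4. A hole that does not mutate *moves* with probability $q$: it sends $2$ loads to one neighbor.

In all other cases the vertex sends nothing.

**Theorem 1.1 (Result on arbitrary graphs).** *Let $n$ be at least a sufficiently large absolute constant. Let $G$ be a connected graph with $3\le N\le n$ vertices, and let $X^{(0)}$ have at most $2^n$ loads. Then for each $T\ge n^{60}$, Algorithm 1 satisfies*
$$\Pr[\mathrm{Disc}(X^{(T)})\le9]\ge1-1/n.$$
*If there are more than $9N$ loads, then $9$ can be replaced by $5$.*

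#### 1.3.2 Result on regular graphs

The second algorithm is only polylogarithmically slower than the spectral bound for divisible loads.

**Theorem 1.2 (Result on regular graphs).** *For all $N$, $K$ and $\gamma>0$ there is a natural diffusion algorithm with the following property. Let $G$ be a regular graph on $N$ vertices with $1-\lambda_2\ge\gamma$, and let $X^{(0)}$ have at most $K$ loads. Then for each $T\ge C\log^{17}(KN)/\gamma$,*
$$\Pr[\mathrm{Disc}(X^{(T)})\le C\log^{327}(KN)]\ge1-2/N,$$
*where $C$ is an absolute constant.*

For $d=N^{\Omega(1)}$ and $K=N^{O(1)}$, this replaces a power of $N$ by a power of $\log N$. The exponents have not been optimized, and the bound improves on [14] only when $d$ exceeds a large power of $\log(KN)$.

#### 1.3.3 Lower bound

**Theorem 1.3 (Lower bound).** *Let $G$ be the complete graph on $\{1,\dots,N\}$, with $N$ large, and let every vertex list its neighbors in increasing order. Suppose that a natural diffusion algorithm satisfies $\Pr[\mathrm{Disc}(X^{(T)})\le D]\ge1-2/N$ for all $T\ge T_0\ge1$ and all $X^{(0)}$ with at most $N^2$ loads. Then*
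$$D=\Omega\left(\frac{\log N}{\log(T_0\log N)}\right).$$

On this graph, with at most $N^2$ loads, the three theorems determine both ends of the trade-off up to the exponents. Constant discrepancy takes $N^{\Theta(1)}$ steps. Given a sufficiently large polylogarithmic number of steps, the optimal discrepancy is $(\log N)^{\Theta(1)}$.

#### 1.3.4 Idea of the proof and technical contribution

Both algorithms use the residue of the load to carry information.

In Algorithm 1, a launching vertex sends almost its entire load on a random walk and marks itself as a hole. The travelling load is averaged with each vertex it visits, until it returns and fills the hole. No vertex has to separate its own load from the visitor's, because an average depends only on the sum. The discrepancy is large during these excursions, but they occupy a tiny fraction of the time. Wrong flags in the initial configuration are removed by annihilating random walks, a device familiar from self-stabilization [9].

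Algorithm 2 stores a memory word in the residue by rounding the load to a codeword, as in quantization index modulation [4]. The rounding error has mean zero and is scattered over the neighbors, where it averages out. In this construction a large degree helps. The vertices use the memory to agree on a common baseline just below the average load, and only the few loads above it keep diffusing.

This has to work from an arbitrary configuration, including one in which most vertices are too poor to store anything. We coordinate the vertices by an oscillator, an idea used for population protocols in [6]. A slowly changing supply of small packets certifies when the memory can be trusted.

## 2 Proof of Theorem 1.1

The process is a time-homogeneous Markov chain that conserves the number of loads. It therefore suffices to treat $T=n^{60}$ from an arbitrary initial configuration. Call a configuration *clean* if no vertex is flagged. The facts (W1) and (W2) on random walks are stated in Appendix A.

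### 2.1 Removing the flags

**Lemma 2.1 (Cleaning).** *From any configuration, a clean one is reached within $n^{59}$ steps with probability $1-e^{-\Omega(n)}$.*

*Proof.* First suppress all launches and mutations. A move sends $2 \pmod 4$ loads, so it carries a flag to a neighbor. Flags on the same vertex cancel in pairs. Hence the number of flags never increases and keeps its parity.

Follow two flags until the next cancellation anywhere in the graph. Each performs a random walk that moves with probability $q$ or $1/2$. A moving host sends at least $6$ loads, so its flag arrives as a host. Each of the two flags therefore changes its rate at most once, which gives at most three phases.

Within a phase, the pair is a reversible chain with stationary distribution $\pi\times\pi$, where $\pi_v=d_v/2|E|$. A transition in which only one flag moves has stationary flow at least $q/(2n^4)$. At most $n$ such transitions bring the two flags together. By (W1), a phase has expected length at most $2n^5/q$.

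There are at most $n/2$ cancellations, so the expected time until at most one flag remains is at most $3n^6/q$. Let $L=12n^6/q$. In the true process, a launch or mutation occurs within $L$ steps with probability at most $Lnr\le1/4$. Hence, with probability at least $1/2$, at most one flag remains after $L$ steps and the parity of the number of flags is unchanged.

Now suppose exactly one flag remains. If it is on a leaf, then with probability at least $q/2$ the only event of the next step is that it moves. So assume that it is on a vertex $u$ with distinct neighbors $v$ and $w$. Two of $u,v,w$ have the same bit $e$. With probability at least $r/(4n^2)$, the only event of the next step is a mutation that flips exactly these two bits.

This changes $\sum_xe_x$ by $\pm2$. The total load is congruent to $\sum_xe_x+2\cdot\#\{\text{flags}\}$ modulo $4$, so the number of flags becomes even. After $L$ further steps it is zero with probability at least $1/2$.

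Thus any $2L+2=O(n^{20})$ steps reach a clean configuration with probability $\Omega(qr/n^2)=\Omega(n^{-38})$. Repeating this $\Omega(n^{39})$ times proves the claim. ∎

### 2.2 Excursions

From a clean configuration, define the *ideal process* as follows. There are no mutations and holes do not move. A launch takes place only if the configuration is clean and exactly one vertex attempts it.

Regard a packet of $4m-2$ loads as a *walker* of value $m$. A launch at $u$ creates a walker whose value is the level of $u$, and turns $u$ into a hole. When the walker reaches a resting vertex of level $y$, that vertex becomes a host of level $m+y$. When the host moves, the pair $(m,y)$ is replaced by
$$m'=\max\{2,\lceil(m+y)/2\rceil\},\qquad y'=m+y-m'.\tag{1}$$
When the walker returns to $u$, that vertex rests at the level equal to the walker's value, and the configuration is clean again.

Since $m\ge2$, both $m'$ and $y'$ lie between $m$ and $y$. So an excursion does not increase the maximum level or the sum of squared levels, and it does not decrease the minimum level. By (W2), it makes at most $n^2$ moves and lasts at most $2n^2$ steps in expectation. Summing over the possible origins and starting times gives, for every $t$,
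$$\Pr[\text{the ideal process is not clean at time }t]\le2n^3p.\tag{2}$$

Call a clean configuration *finished* if its levels differ by at most $1$, or if they are all at most $2$. Excursions preserve this property. Let $\Phi=0$ for a finished configuration. Otherwise let $\Phi=\sum_v(\ell_v-\bar\ell)^2$, where $\bar\ell$ is the average level. In the latter case $1\le\Phi\le4^n$.

**Lemma 2.2 (Contraction).** *From one clean time of the ideal process to the next, the expectation of $\Phi$ is multiplied by at most $1-p/(36n^7)$.*

*Proof.* Suppose the configuration is not finished. Let $u$ and $w$ have the maximum and minimum level, and let $\Delta=\ell_u-\ell_w$. Then $\Delta\ge2$, $\ell_u\ge3$ and $\Phi\le n\Delta^2$.

The vertex $u$ launches with probability at least $p/2$. By (W2), its walker visits $w$ with probability at least $1/n^2$. By Markov's inequality, it makes more than $2n^4$ moves with probability at most $1/(2n^2)$. So with probability at least $p/(4n^2)$, the walker is launched from $u$, visits $w$, and makes at most $2n^4$ moves.

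On first leaving $w$, its value is at most
$$\max\{2,\lceil(\ell_u+\ell_w)/2\rceil\}\le\ell_u-\Delta/3.$$
Whenever (1) lowers the value by $\delta>0$, the sum of squares falls by $2\delta(m'-y')+2\delta^2\ge2\delta^2$. These decrements add up to at least $\Delta/3$. By Cauchy–Schwarz, $\Phi$ falls by at least $\Delta^2/(9n^4)\ge\Phi/(9n^5)$. ∎

*Proof of Theorem 1.1.* By Lemma 2.1, we may assume that a clean configuration is reached by time $T/2$. From then on, couple the true and ideal processes.

They separate with probability at most $n^2p^2$ in a clean step, and at most $np+q+2r\le2q$ in any other step. By (2), they separate before time $T$ with probability at most $T(n^2p^2+4n^3pq)=O(n^{-2})$.

Again by (2), with probability $1-O(n^{-2})$ the ideal process is clean at time $T$ and has had at least $T/4$ clean steps. After $T/4$ clean steps, Lemma 2.2 gives $\mathbf E\Phi\le4^ne^{-n^2/144}$.

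So $X^{(T)}$ is clean and finished with probability $1-O(n^{-2})\ge1-1/n$. If its levels differ by at most $1$, the discrepancy is at most $5$. Otherwise every vertex has at most $9$ loads. ∎

## 3 Continuous diffusion under perturbations

In Sections 3 and 4, $G$ is $d$-regular, $A$ is its adjacency matrix divided by $d$, and $P=(I+A)/2$. Every connected regular graph has $1-\lambda_2\ge N^{-4}$, so we may assume $\gamma\ge N^{-4}$. For a large constant $\Lambda_0$, let
$$\Lambda=\max\{\Lambda_0,\lceil\log_2(KN)\rceil\},\qquad\tau=\lceil\Lambda^2/\gamma\rceil,\qquad T_0=\Lambda^{15}\tau.$$
A term $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in everything else. If $\|f\|_\infty\le2^{O(\Lambda)}$ and $t\ge\tau$, then every entry of $fP^t$ is within $o(1)$ of the average of $f$.

"With high probability" (w.h.p.) means with failure probability at most $2^{-C\Lambda}$, for any prescribed constant $C$. Since $N,T_0\le2^{O(\Lambda)}$, such estimates hold simultaneously for all vertices and all pairs of times up to $T_0$.

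Some estimates have a hypothesis that depends on the history. We apply them to the martingale from which the terms violating the hypothesis are omitted. They can then be used on random time intervals and inside inductions over time.

The first lemma shows that even adversarial errors in the *amounts* sent do not accumulate. The same sum appears in [3]. The proof is a finite-dimensional form of Stein's analyticity argument for symmetric Markov semigroups [15].

**Lemma 3.1 (Bounded errors).** *If $N\ge8$, then $\sum_{t\ge0}\|(I-P)P^t\|_{\infty\to\infty}=O(\Lambda^2)$.*

*Proof.* Fix a vertex $w$ and a vector $f$ with $\|f\|_\infty\le1$. Consider the polynomial
$$g(\zeta)=\big(f\,(P+\zeta(I-P))^{t+1}\big)_w.$$
For real $\zeta\in[-1,1]$, the matrix $P+\zeta(I-P)$ is stochastic, so $|g(\zeta)|\le1$. For complex $|\zeta|\le1$, it is normal with eigenvalues $\lambda+\zeta(1-\lambda)$, where $\lambda\in[0,1]$. These have modulus at most $1$, so $|g(\zeta)|\le\sqrt N$.

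On each half disc, the function $\frac2\pi\big|\arg\frac{1+\zeta}{1-\zeta}\big|$ is harmonic, equals $0$ on the diameter, and equals $1$ on the arc. It is at most $2|\zeta|$ for $|\zeta|\le1/2$. The maximum principle for $\ln|g|$ gives $|g(\zeta)|\le N^{|\zeta|}$ for $|\zeta|\le1/2$. Cauchy's estimate on the circle of radius $1/\ln N$ now gives
$$(t+1)\,\big|(f(I-P)P^t)_w\big|=|g'(0)|\le e\ln N.$$
So the terms with $t<\tau$ contribute $O(\log N\log\tau)=O(\Lambda^2)$. The remaining terms contribute at most $\sqrt Ne^{-\Lambda^2}/\gamma=o(1)$. ∎

The second lemma controls the random *destinations*. It uses the Dirichlet form computation of [14].

**Lemma 3.2 (Random errors).** *Suppose that in each step every vertex dispatches packets with real weights, chosen depending on the history. At each vertex the weights have absolute value at most $\omega$, and their squares sum to at most $m\omega^2$. Each packet independently makes one step according to $A$ or according to $P$. Let $\xi^{(s)}$ be the vector of weights received in step $s$, minus its conditional expectation. Then for fixed $\theta\in[0,1]$, w.h.p.*
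$$\Big\|\sum_{s=t_0}^{t-1}\theta^{t-1-s}\xi^{(s)}P^{t-1-s}\Big\|_\infty=O\big(\omega(\sqrt{m\Lambda}+\Lambda)\big).$$

*Proof.* Fix a coordinate $w$ and reveal the destinations one at a time. This gives a martingale with increments at most $\omega$. For the packets of step $t-1-i$, let $f=P^i_{\cdot,w}$. Their total conditional variance is at most
$$m\omega^2\sum_{u,v}A_{v,u}(f_u-f_v)^2=4m\omega^2\,(P^{2i}_{w,w}-P^{2i+1}_{w,w}).$$
The sum over $i$ is at most $4m\omega^2$, since $\sum_i\lambda^{2i}(1-\lambda)\le1$ for $\lambda\in[0,1]$. Apply Freedman's inequality. ∎

## 4 Proof of Theorem 1.2

As in Section 2, it suffices to prove the bound at time $T_0$. Let
$$H=\Lambda^3,\quad W=20H,\quad S=\Lambda^5,\quad R=\Lambda^{12},\quad B=100R,\quad U=B^5,\quad M=B^9,\quad Q=M^3.$$
We prove that the discrepancy is at most $WQ=O(\Lambda^{327})$. If $d<Q$, Shiraga's algorithm already achieves this. So assume $N>d\ge Q$.

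### 4.1 Definition of Algorithm 2

A vertex with $x$ loads has $\ell=\lfloor x/Q\rfloor$ *blocks* and *dust* $\rho=(x\bmod Q)/Q$. Its *word* $(f_0,f_1,f_2,f_3)$ is defined by
$$x\equiv g+U\sum_{i=0}^3f_iB^i\pmod M,\qquad-\tfrac U2\le g<\tfrac U2,\quad-\tfrac B2\le f_i<\tfrac B2.$$
Loads are sent in packets, each to an independent uniformly random neighbor. A step has three parts.

**(A) Control.** This part is executed only if $\rho\ge0.05$. The vertex computes a new word $f'$ with $|f'_i|\le B/8$, as specified below.

For $i=1,2,3$, it regards $f_i'$ as $|f'_i|$ *particles* carrying the sign of $f'_i$. Each particle stays with probability $1/2$. Otherwise it is sent as a packet of size $(\pm UB^i)\bmod M$, according to its sign.

The vertex also draws an integer $g'\in(-M,M)$ with
$$g'\equiv x-U\sum_if'_iB^i\pmod M,\qquad\mathbf Eg'=0.$$
It sends $|g'|$ packets, of size $1$ if $g'>0$ and of size $M-1$ if $g'<0$.

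**(B) Dust.** The vertex tosses a coin that shows heads with probability $1/(\Lambda\tau)$.

- On heads with $\rho\ge0.8$, it *hoards* and sets $\sigma=0$.
- On heads with $\rho\le0.3$ and $\ell\ge1$, it *breaks a block* and sets $\sigma=\rho/2+1$.
- Otherwise it sets $\sigma=\rho/2$.

It sends $\lfloor\sigma Q/M\rfloor$ packets of size $M$.

**(C) Blocks.** The vertex sends $\lfloor(\ell-c)/2\rfloor$ packets of size $Q$. Here $c=\max\{b-H,0\}$ if $\rho\ge0.15$, and $c=0$ otherwise. The *baseline* $b\le\ell$ is defined below.

Part (A) sends at most $2M^2=2Q/M$ loads, and part (C) leaves a block if $\ell\ge1$. So no vertex sends more than it has. It remains to specify the new word.

**Clock.** Let $z=f_1+\mathrm if_2$, with both coordinates truncated to $[-10R,10R]$. Let $\Pi$ be the projection onto the disc $|z|\le R$, and let
$$F(z)=(2+\mathrm i)\Pi(z)-z.$$
With probability $1/\tau$, the vertex adds to $z$ two independent $\pm1$ coordinates with mean $F(z)/(20R)$. The result is $f'_1+\mathrm if'_2$. The expected increment is $\eta F(z)$, where $\eta=1/(20R\tau)$.

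**Memory.** The field $f_0$ encodes a *pointer* in $\mathbb Z_S$, a *vote* bit, an *alarm* bit, a scale $j\in\{0,\dots,\Lambda\}$ and an offset $\beta\in\mathbb Z_W$. These are $O(\Lambda^9)\le B/8$ states, and invalid values are read as a fixed default. The baseline $b$ and the *position* $u\in[0,1)$ are defined by
$$b\equiv2^j\beta\pmod{2^jW},\qquad\ell-2^jW<b\le\ell,\qquad u=\frac{\ell-b}{2^jW}.$$

Let $k=\lfloor S\arg z/2\pi\rfloor\in\mathbb Z_S$. If $k$ is the successor of the pointer, the vertex executes instruction $k$ of the program below and sets the pointer to $k$. If $k$ is at cyclic distance at least $2$ from the pointer, it only sets the pointer to $k$.

After this, in every step, it sets the alarm if $u\notin[0.1,0.6]$ or $\ell=0$. The updated memory is $f_0'$, and part (C) uses the updated baseline.

**Polls.** A *poll* of a condition consists of two consecutive instructions. The first sets the vote to the truth value of the condition. While the pointer is at this instruction, the vertex sets its vote to $1$ whenever $f_3\ne0$, and writes its vote as $f'_3$. At all other times $f'_3=0$. The second instruction takes the vote as the *answer* and acts on it.

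**Program.**

1. Set $j=0$ and clear the alarm.
2. For each of the lowest $\Lambda+1$ binary digits of $b+W$, poll "my digit is $1$". If the answer is yes and the vertex's own digit is $0$, set the alarm.
3. Poll "my alarm is set". If the answer is yes, *restart*: set $j=\Lambda$ and $\beta=-W/4$.
4. For $k=\Lambda,\dots,0$, run *stage* $k$:
   - Poll "$u>0.2$" a total of $W$ times. After each poll, if $j=k$, add $1$ to $\beta$ on the answer yes and $-1$ on the answer no.
   - Then, if $j=k\ge1$, replace $(j,\beta)$ by $(k-1,2\beta)$.

The program has $O(\Lambda W)\le S$ instructions and is padded to length $S$ with empty ones. One pass through it is a *revolution*. Everything above is computed from $x$ and fresh random bits, so Algorithm 2 is natural.

### 4.2 Movement of the blocks

Let $Y^{(t)}=X^{(t)}/Q$, and let $\mu$ be its average. A step is *plain* if $c_v=0$ for all $v$.

**Lemma 4.1 (Deviation from continuous diffusion).** *W.h.p. the following holds. Suppose that in each step of $[t_0,t)$ the numbers $c_v$ lie in an interval of length $s\ge1$, and each vertex sends at most $m$ blocks. Then*
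$$\|Y^{(t)}-Y^{(t_0)}P^{t-t_0}\|_\infty=O(\Lambda^2s+\sqrt{m\Lambda}).$$

*Proof.* In units of $Q$, the vertex $v$ sends $(Y_v-c_v)/2+O(1)$. Since $I-A=2(I-P)$,
$$Y^{(t+1)}=Y^{(t)}P+(c+O(1))(I-P)+\xi^{(t)}.$$
The matrix $I-P$ annihilates constant vectors, so Lemma 3.1 bounds the accumulated middle terms by $O(\Lambda^2s)$. The packets of parts (A) and (B) have total weight at most $2$ per vertex. So Lemma 3.2 applies to $\xi$ with $\omega=1$ and $m+2$ in place of $m$. We may round $m$ to a power of two for the union bound. ∎

**Lemma 4.2 (Plain steps).** *W.h.p. the following hold.*

1. *If $\max_vY_v\le3H/4$ at some time, then $\max_vY_v\le H$ from then until $T_0$.*
2. *After at least $\Lambda\tau$ consecutive plain steps, $|Y_v-\mu|\le\mu/7+O(\Lambda^2)$ for all $v$.*

*Proof.* (1) While $\max_vY_v\le H$, all steps are plain, because $b\le\ell$. By Lemma 4.1, the maximum exceeds its starting value by at most $O(\Lambda^2)=o(H)$.

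(2) Suppose $\max_vY_v\le\mu+\Delta$ throughout an interval of plain steps. After its first $\tau$ steps, Lemma 4.1 gives
$$|Y_v-\mu|=O\big(\Lambda^2+\sqrt{(\mu+\Delta)\Lambda}\big)\le(\mu+\Delta)/8+O(\Lambda^2).$$
Start with $\Delta=K$ and iterate $\Lambda$ times. ∎

In the situation of Lemma 4.2(1), the required discrepancy bound holds at time $T_0$. We then say that the process is *done*.

### 4.3 Movement of the dust

The next lemma holds whatever the words contain. Let $a(t)$ be the average dust, and let $t_1=2\Lambda\tau$.

**Lemma 4.3 (Dust).** *W.h.p. the following hold between times $t_1$ and $T_0$.*

1. *For all $v$ and $t$, $\ \min\{a(t),0.2\}-o(1)\le\rho_v^{(t)}\le a(t)+o(1)$.*
2. *For each $\theta\le0.6$, once $a\ge\theta$ holds, it continues to hold.*
3. *If every vertex has a block during $\Lambda\tau$ consecutive steps, then $a\ge0.25$ afterwards.*

*Proof.* In a given step, let $y$, $h$ and $\kappa$ be the indicator vectors of heads, hoarding and breaking. Thus $h,\kappa\le y$. Let $\iota_v$ be the total size, divided by $Q$, of the packets of parts (A) and (B) received by $v$. The new dust of $v$ is the fractional part of the nonnegative number
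$$(1+h_v)\rho_v/2+\iota_v+O(1/M).\tag{3}$$
Call its integer part $\nu_v$ the number of *wraps* at $v$. The total dust changes by the number of breaks minus the number of wraps. With entrywise products,
$$\rho^{(t+1)}=\rho^{(t)}P+\tfrac12(h\rho)(I-A)+\kappa A+O(1/M)(I-P)+\xi-\nu.\tag{4}$$
Here $\xi$ satisfies Lemma 3.2 with $\omega=M^{-2}$ and $m=2M^2$.

*Step 1: the inflow is nearly uniform.* The matrices $P^iA$ and $P^iA^2$ are doubly stochastic with entries at most $1/d$. The coins are independent. By Freedman's inequality, every entry of
$$\sum_{i<\tau}y^{(t-1-i)}(P^iA+P^iA^2)$$
is $O(1/\Lambda)$. Likewise $yA=o(1)$, and there are $O(N/\Lambda)$ heads in any $\tau$ steps. In particular,
$$\iota_v=(\rho A)_v/2+o(1).\tag{5}$$

Unroll (4) for $\tau$ steps and multiply by $A$. The terms with $h$ and $\kappa$ contribute $o(1)$ by the preceding estimate. The next two terms contribute $o(1)$ by Lemmas 3.1 and 3.2. The wraps contribute a nonpositive amount. Therefore
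$$\iota^{(t)}_v\le a(t-\tau)/2+o(1).\tag{6}$$
If $\nu\le y$ during these $\tau$ steps, the wraps also contribute $o(1)$. In that case equality holds in (6), and $a$ varies by $o(1)$ over these steps.

*Step 2: the average stays away from $1$.* Suppose $a(t)\ge0.9$. Apply Markov's inequality to $1-\rho$ and $1-\rho A$. At least $0.3N$ vertices have both $\rho_v\ge0.8$ and $(\rho A)_v\ge0.5$, while at most $N/7$ have $\rho_v\le0.3$. By (3) and (5), heads at a vertex of the first kind causes a wrap. Only vertices of the second kind can break a block.

So the change of $a$ is at most the number of heads of the second kind minus the number of the first kind, divided by $N$. This quantity has conditional mean at most $-0.15/(\Lambda\tau)$. Its centered partial sums up to $T_0$ are $O(\sqrt{\Lambda^{15}/N})=o(1)$. Hence $a$ is below $0.9$ at some time up to $\Lambda\tau$, and stays below $0.9+o(1)$ afterwards.

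From time $(\Lambda+1)\tau$ on, (6) gives $\iota_v\le0.45+o(1)$. By (3), only a hoarding vertex can then wrap, and it wraps at most once. So from time $(\Lambda+2)\tau$ on, $\iota_v^{(t)}=a(t)/2+o(1)$, and $a$ varies by $o(1)$ in any $\tau$ steps.

*Step 3: a single vertex.* Fix $v$ and $t\ge t_1$, and write $a=a(t)$. During the preceding $\tau$ steps, up to an error $\delta=o(1)$, a step without hoarding maps $\rho_v$ to $(\rho_v+a)/2$. A hoarding step maps it to the fractional part of $\rho_v+a/2$.

The vertex sees $O(\Lambda)$ heads in these $\tau\ge\Lambda^2$ steps, so it sees a run of $\Omega(\Lambda)$ tails. After increasing $\delta$ if necessary, $|\rho_v-a|\le2\delta$ at the end of this run.

From then on $\rho_v$ stays in $[\min\{a,0.2\}-3\delta,\ a+2\delta]$. This is immediate for steps without hoarding. Hoarding requires $\rho_v\ge0.8$, hence $a\ge0.8-2\delta$, and it leads to a value in $[0.2-2\delta,\ 0.4]$. This proves (1).

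If $a\le0.7$, then by (1) no vertex hoards, so $a$ does not decrease. As $a$ changes by $o(1)$ per step, (2) follows.

If $a<0.25$ and all vertices have blocks, then every head causes a break. There are $(1-o(1))N$ heads in $\Lambda\tau$ steps, which proves (3). ∎

**Corollary 4.4.** *W.h.p., after any $\Lambda^3\tau$ consecutive plain steps that start at time $t_1$ or later, either the process is done or $a\ge0.25$.*

*Proof.* Apply Lemma 4.2(2). If $\mu\le H/2$, then $\max_vY_v\le3H/4$. Otherwise every vertex has a block after the first $\Lambda\tau$ steps, and Lemma 4.3(3) applies. ∎

### 4.4 Memory, clock and polls

**Lemma 4.5 (Words are read correctly).** *Suppose every vertex executes part (A) in step $t$. Then w.h.p., at time $t+1$, every vertex reads its own previous $f'_0$ as $f_0$. For $i\ge1$, it reads as $f_i$ the signed number of particles of field $i$ located at it.*

*Proof.* Parts (B) and (C) move multiples of $M$. By the choice of $g'$, the new load of $v$ is congruent modulo $M$ to the encoding of the claimed word plus an error. The error is the number of packets of size $1$ that $v$ receives, minus the number of size $M-1$.

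Given the numbers $g'_u$, this error has mean $\frac1d\sum_{u\sim v}g'_u$ and variance at most $M$. The $g'_u$ are independent, centered and bounded by $M$. So the mean is $O(M\sqrt{\Lambda/d})$ w.h.p. Since $d\ge M$, the error is $O(\sqrt{M\Lambda})=o(U)$ w.h.p.

The number of particles of each field at $v$ has mean at most $B/8$, so it is less than $B/2$ w.h.p. No digit overflows. ∎

In the next two lemmas, all vertices execute part (A) from some fixed time on, with arbitrary words at that time. By Lemma 4.5, we may analyze the process in which all later words are read correctly.

**Lemma 4.6 (Synchronization).** *W.h.p. the following hold after $O(\Lambda^{14}\tau)$ steps. Every vertex executes the instructions in cyclic order, each once per revolution. More than $\Lambda^3\tau$ steps separate the last execution of an instruction from the first execution of the next. A revolution takes $O(\Lambda^{12}\tau)$ steps.*

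*Proof.* Write $z_v$ for the clock value before truncation and $\hat z_v$ for the value after it. Then
$$z^{(t+1)}=\big(\hat z+\eta F(\hat z)+\zeta\big)P+\xi.\tag{7}$$
The $\zeta_v$ are conditionally independent and centered. Each coordinate of $\zeta_v$ is bounded by $2$ and has variance between $1/(2\tau)$ and $1/\tau$. The term $\xi$ satisfies Lemma 3.2 with $\omega=1$ and $m=O(R)$, and its entries sum to zero. Put $\varepsilon=\sqrt{\Lambda/R}$, so that $\varepsilon=o(1/S)$.

*Step 1: truncation stops.* Define $Z^{(t+1)}=((1-\eta)Z^{(t)}+\zeta)P+\xi$, starting from zero. The contribution of $\zeta$ to a coordinate of $Z_v$ has variance at most $1/(\eta\tau)=20R$. Freedman's inequality and Lemma 3.2 give $\|Z\|_\infty=O(\varepsilon R)$.

Let $\psi$ be the maximum over $v$ of one coordinate of $z_v-Z_v$, or of its negative. Truncation moves coordinates toward zero, and $|(2+\mathrm i)\Pi|\le3R$. So (7) gives
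$$\psi^{(t+1)}\le(1-\eta)\max\{\psi^{(t)},R\}+3\eta R.$$
Initially $\psi\le50R$. After $4/\eta$ steps, all coordinates of all $z_v$ are at most $5R$ in absolute value, and they remain so.

*Step 2: the vertices agree.* Let $\bar z$ be the average of the $z_v$. Unroll (7) for $\tau$ steps. The drift contributes $O(\tau\eta R)=O(1)$ and the noise contributes $O(\varepsilon R)$. So after $\tau$ further steps, $z_v=\bar z+O(\varepsilon R)$ for all $v$.

*Step 3: the average leaves the origin.* While all $|z_v|\le R$, we have $F(z_v)=(1+\mathrm i)z_v$. With $\alpha=1+(1+\mathrm i)\eta$, the process
$$\mathcal M_s=\alpha^{-s}\sum_vz_v^{(t+s)}$$
is then a martingale. Once some $|z_v|$ exceeds $R$, continue $\mathcal M$ with artificial increments distributed as if all $z_v$ were zero.

Let $s=\lceil2\Lambda/\eta\rceil$. Revealed vertex by vertex, the increments are $O(1)$. Their total conditional variance is surely $\Theta(N/(\tau\eta))=\Theta(NR)$. Hence
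$$\mathbf E|\mathcal M_s|^2=|\mathcal M_0|^2+\Theta(NR),\qquad\mathbf E|\mathcal M_s|^4=O(|\mathcal M_0|^4+N^2R^2),$$
the latter by Freedman's inequality. By Paley–Zygmund, $|\mathcal M_s|\ge1$ with probability $\Omega(1)$.

If all $z_v$ had stayed in the disc, we would have $|\mathcal M_s|\le|\alpha|^{-s}NR<1$. So some $z_v$ leaves the disc with constant probability in every $s$ steps, and w.h.p. within $O(\Lambda^2/\eta)$ steps. At that time $|\bar z|\ge(1-o(1))R$ by Step 2.

*Step 4: the average rotates.* Over $s\le\varepsilon/\eta$ steps, the accumulated noise in $\bar z$ is at most $1$. Since $F$ is $O(1)$-Lipschitz, Step 2 shows that $\bar z$ changes by $\eta sF(\bar z)+O(\varepsilon^2R)$. When $|\bar z|\ge R/2$, a continuous branch of $\ln\bar z$ therefore changes by
$$\eta s\big((2+\mathrm i)\min\{1,R/|\bar z|\}-1\big)+O(\varepsilon^2).$$
Divide time into windows of $\lfloor\varepsilon/\eta\rfloor$ steps. The modulus increases over any window that starts with $|\bar z|\le R$, so it stays above $R/2$. It is also at most $8R$. Hence $\arg\bar z$ increases by $\Theta(\varepsilon)$ per window and varies by $O(\varepsilon)$ within one. Every $\arg z_v$ is within $O(\varepsilon)$ of it.

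When $\arg\bar z$ is in the middle of sector $k$, all vertices read $k$, so their pointers become $k$ or $k+1$. In the middle of the next sector, all pointers equal $k+1$. From then on, each vertex executes an instruction on its first reading of the corresponding sector. This happens while $\arg\bar z$ is within $O(\varepsilon)$ of the start of that sector. Crossing a sector takes $\Theta(1/(S\eta))=\Theta(\Lambda^7\tau)$ steps, which proves the claims. ∎

The following is a standard rumor spreading estimate (cf. [11]).

**Lemma 4.7 (Polls).** *After synchronization, w.h.p. every poll gives all vertices the same answer. It is yes exactly when the condition held at some vertex as that vertex entered the poll.*

*Proof.* No particles of field $3$ exist when the poll begins. If all conditions are false, none is created.

Otherwise, consider the steps between the two instructions, and let $J\ne\emptyset$ be the set of vertices with vote $1$. A vertex $v\notin J$ joins $J$ with probability at least $\frac12\sum_{u\in J}P_{u,v}$. So the number $k\le|J|$ of new vertices satisfies
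$$\mathbf Ek\ge\gamma|J|(N-|J|)/(2N).$$
The potential $\varphi=N/|J|-1$ falls by at least $Nk/(2|J|^2)$, which has expectation at least $\gamma\varphi/4$. After $\tau$ steps, $\mathbf E\varphi\le Ne^{-\Lambda^2/4}$. Since $\varphi\ge1/N$ unless $J=V$, the claim follows. ∎

### 4.5 Finding a common baseline

**Lemma 4.8 (One revolution suffices).** *Suppose the vertices are synchronized, and all have $\rho\ge0.15$ from the start of a revolution until $T_0$. Then w.h.p., from the end of that revolution until $T_0$, either the process is done or $Y_v=\mu+o(W)$ for all $v$.*

*Proof.* Call a configuration *$k$-coherent* if all vertices have scale $k$, the same baseline, and positions in $[0.1,0.6]$.

*Step 1: the test produces coherence.* If the vertices restart, then they all obtain $j=\Lambda$ and $b=-2^\Lambda W/4$, because $\ell\le2^\Lambda$. Their positions are $1/4+o(1)$, so the configuration is $\Lambda$-coherent.

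Suppose they do not restart. Consider the steps between the last execution of line 1 and the first execution of line 3. No alarm is set during these steps, so every vertex has $j=0$ and $0.1W\le\ell-b\le0.6W$. Each vertex sends at most $(\ell-b+H)/2\le0.325W$ blocks.

Keeping $b$ fixed, the next value of $\ell-b$ is at least $(0.1W-H)/2-O(1)>0$. By Lemma 3.2 it is at most $0.925W+o(W)<W$. So no baseline changes during these steps. Since $0<b+W<2^{\Lambda+1}$, two different baselines would have caused an alarm in line 2. The configuration is therefore $0$-coherent at the end of these steps.

*Step 2: each stage centers the baseline.* Suppose the configuration is $k$-coherent at a time $t_0$, after which the scales and offsets remain unchanged until stage $k$. Suppose also that $t_0$ is at least $\tau$ steps before that stage. Step 1 provides such a time with $k=\Lambda$ or $k=0$.

By Lemma 4.7, all vertices make the same updates of $\beta$. Each update is *intended* to change the baseline by $\pm2^k$. We show by induction over time that every baseline has its intended value.

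As long as this holds, the numbers $c_v$ lie in an interval of length $2^k$, and each vertex sends at most $2^kW$ blocks. Lemma 4.1 then gives
$$Y^{(t)}=Y^{(t_0)}P^{t-t_0}+o(2^kW).\tag{8}$$
Before the first poll of the stage, (8) keeps all positions in $[0.1-o(1),\,0.6+o(1)]$. From time $t_0+\tau$ on, all positions equal $\bar u+o(1)$, where $\bar u=(\mu-b)/(2^kW)$ for the current intended baseline $b$.

Each poll changes $\bar u$ by $1/W$. The change is toward $0.2$ unless $\bar u=0.2+o(1)$ already. So the positions, measured from the intended baselines, stay away from $0$ and $1$. The baseline that a vertex computes from its new load is therefore the intended one, which closes the induction.

After the $W$ polls, all positions are $0.2+o(1)$. If $k\ge1$, replacing $(k,\beta)$ by $(k-1,2\beta)$ leaves the baseline unchanged and gives position $0.4+o(1)$. Estimate (8) continues to hold while the vertices make this replacement. The resulting configuration is $(k-1)$-coherent, so the argument applies to the next stage.

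*Step 3: the final state persists.* After stage $0$, all vertices have scale $0$, a common baseline, positions $0.2+o(1)$, and $Y_v=\mu+o(W)$. If $\mu\le H/2$, the process is done.

Otherwise every vertex has a block. The induction of Step 2 with $k=0$ continues for as long as there is no restart. During this time the positions remain $0.2+o(1)$, the baselines agree in line 2, and $\ell\ge H/2-o(W)\ge1$. So after line 1 has cleared the alarms, none is set again, and no restart occurs. ∎

*Proof of Theorem 1.2.* Assume that all the preceding estimates hold and that the process is never done, since otherwise there is nothing to prove. Let $t_2=t_1+\Lambda^3\tau$.

If $a(t_2)<0.1$, then Lemma 4.3 shows that all vertices have $\rho<0.15$ throughout $[t_1,t_2]$. These steps are plain, which contradicts Corollary 4.4. Hence $a\ge0.1$ from time $t_2$ on, and all vertices execute part (A). They synchronize within $O(\Lambda^{14}\tau)$ steps.

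Consider the first complete revolution after synchronization.

- If it contains a restart, all baselines are negative for the next $\Lambda^3\tau$ steps. Corollary 4.4 then gives $a\ge0.25$.
- If it does not, no alarm is set between lines 1 and 3. So all vertices have blocks for $\Lambda^3\tau$ steps, and Lemma 4.3(3) gives $a\ge0.25$.

In either case, all vertices have $\rho\ge0.2-o(1)$ from then on. Lemma 4.8 applies to the next revolution, which ends by time $O(\Lambda^{14}\tau)<T_0$. Thus $\mathrm{Disc}(X^{(T_0)})\le WQ$ w.h.p., and $T_0=O(\Lambda^{17}/\gamma)$. ∎

## 5 Proof of Theorem 1.3

A total load not divisible by $N$ forces $D\ge1$. We may assume that $D$ is an integer, $D\le\log N$ and $T_0\le N^{1/4}$, since otherwise the claim is immediate.

Let $k=2D+2$, and run the algorithm with $(D+1)N$ loads. Call a configuration *good* if its discrepancy is at most $D$. In a good configuration of this run, every vertex has fewer than $k$ loads. The proof shows that a balanced system must keep sending loads, and that the senders sometimes collide.

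**The system must keep sending.** Suppose $X^{(T_0)}$ is good, and fix a vertex $v$. Start a second run from $X^{(T_0)}$ with the loads of $v$ deleted. It has more than $DN$ loads, so $v$ is nonempty in each of its good configurations. Hence, in the second run, $v$ receives a load within $T_0$ steps with probability at least $1-2/N$.

The two runs can be coupled to agree outside $v$, with $v$ empty in the second, until $v$ first sends or receives a load in the original run. So in the original run, $v$ sends or receives a load during $[T_0,2T_0)$ with probability at least $1-2/N$.

Count the triples $(t,u,w)$ such that $T_0\le t<2T_0$ and $u$ sends a load to $w$ in step $t$. Their expected number is at least $(1-2/N)^2N/2\ge N/3$.

**Discarding atypical triples.** First discard the triples for which $X^{(t)}$ or $X^{(t+1)}$ is not good. Their expected number is at most $4(D+1)T_0=o(N)$.

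Next discard those for which $u$ is among the $k$ first or $k$ last vertices having load $X_u^{(t)}$. There are at most $2k^3T_0=o(N)$ of these. At least $N/4$ triples remain in expectation.

By averaging, we can fix $t$, $w$, a load $x<k$ and a side, either $u<w$ or $u>w$, that account for at least $1/(8kT_0)$ remaining triples in expectation. Let $\mathcal C$ be the set of vertices on that side of $w$ having load $x$ at time $t$.

If such a triple remains, then $|\mathcal C|\ge k$. Also, fewer than $k$ vertices send to $w$, because $X^{(t+1)}$ is good. Therefore
$$\Pr\big[|\mathcal C|\ge k\text{ and some }u\in\mathcal C\text{ sends to }w\big]\ge\frac1{8k^2T_0}.\tag{9}$$

**The senders collide.** The vertex $w$ has the same position in the neighbor list of every $u\in\mathcal C$. Given $X^{(t)}$, these vertices therefore send to $w$ independently with a common probability $p$. Let
$$\chi=\mathbf 1\{|\mathcal C|\ge k\}\cdot\min\{1,p|\mathcal C|\}.$$
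By (9), $\mathbf E\chi\ge1/(8k^2T_0)$.

If $|\mathcal C|\ge k$, split $\mathcal C$ into $k$ groups of size at least $|\mathcal C|/(2k)$. Each group contains a sender to $w$ with probability at least $\chi/(4k)$, independently of the others. If all groups do, then $w$ has at least $k$ loads and $X^{(t+1)}$ is not good. By Jensen's inequality,
$$\frac2N\ge\mathbf E\Big[\Big(\frac\chi{4k}\Big)^k\Big]\ge(32k^3T_0)^{-k}.$$
Hence $2D+2\ge\log(N/2)/\log(32k^3T_0)$. Since $k=O(\log N)$ and $D\ge1$, the theorem follows. ∎

## A Concentration inequality and random walks

**Freedman's inequality [8].** Let $(\mathcal M_s)$ be a real martingale whose increments are at most $c$ in absolute value, and whose conditional variances sum to at most $v$. Then for all $z>0$,
$$\Pr[|\mathcal M_t-\mathcal M_0|\ge z]\le2\exp\left(-\frac{z^2}{2v+2cz/3}\right).$$

The next two facts follow from the electrical description of reversible chains; see [10, Chapters 9 and 10].

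**(W1)** In a reversible Markov chain, suppose that two states are joined by a path of $L$ transitions, each with stationary flow $\pi_xP_{x,y}\ge\varphi$. Then the expected hitting time from either state to the other is at most $L/\varphi$.

**(W2)** On a connected graph with $N$ vertices, simple random walk from $u$ returns to $u$ after $2|E|/d_u\le N^2$ moves in expectation. It visits a given vertex $w\ne u$ before returning with probability $1/(d_uR_{\rm eff}(u,w))\ge1/N^2$, where $R_{\rm eff}$ is the effective resistance.
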